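# On the Number of Pieces of Quadratic Splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quadratic spline is a continuously differentiable function assembled from finitely many quadratic pieces. Chen, Madsen and Zhang stated that every such function is a quadratic plus a sum of squared hinges, each depending on one linear form. This can fail once there are four pieces, and we determine how many linear forms per term are needed. For splines on $\mathbb R^n$ with at most $m$ pieces, the worst-case number is exactly $\min\{n,\lfloor\log_2m\rfloor\}$, and it is attained by strongly convex splines. The logarithm comes from an exponential lower bound: if the region of one piece, convex or not, contains no line, then there are at least $2^n$ distinct pieces. A nonzero quadratic spline with compact support has at least $2^{n+1}$ pieces, counting the zero piece. Both bounds are sharp. When the regions are convex, a vertex at which exactly $2^n$ of them meet is described by a symmetric positive definite linear complementarity problem. Finally, for $C^r$ splines of degree $d>r\ge1$ on polyhedral partitions, a region without lines forces $2^{\lceil n/(d-r)\rceil}$ pieces. For $r=1$ this exponent is optimal within a factor of two.

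**Keywords.** Quadratic Spline, Lower Bound, Representation, LCP.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R$ be continuously differentiable, and suppose that its value at each point is that of one of finitely many distinct quadratics

$$F_j(x)=\tfrac12x^TP_jx+p_j^Tx+c_j,\qquad j=1,\dots,m,\tag{1}$$

with $P_j$ symmetric. Such an $F$ is known as a *quadratic spline*. The *region* $S_j$ is the closure of the interior of $\{x: F(x)=F_j(x)\}$. We discard the $F_j$ with empty regions and call the others the *pieces* of $F$. A region need not be convex or connected, and each piece is counted only once.

Quadratic splines arise as unconstrained reformulations of quadratic programs, robust regression problems and linear complementarity problems (LCPs); see [4, 11]. In these examples

$$F(x)=Q(x)+\tfrac12\|(Ax+b)_+\|^2,\tag{2}$$

where $Q$ is quadratic, the norm is Euclidean, and $z_+$ is the componentwise positive part of $z$. Chen, Madsen and Zhang [4, Theorem 1] stated that every quadratic spline has this form. They started from a lemma of Sun [12], by which the Hessians of neighboring pieces differ by a matrix of rank one.

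However, the Hessian of (2) has a constant jump along each hyperplane. The same restriction is familiar for piecewise linear functions [5]. The squared distance to a planar wedge of angle $60^\circ$ violates it, because its Hessian jumps along four rays, no two of them collinear. So (2) describes a proper subclass, and in general the terms must be allowed to depend on several linear forms. We ask how many.

For continuous piecewise linear functions the answer is known. Maxima of $n+1$ affine functions always suffice [13], and the function $\max\{0,x_1,\dots,x_n\}$ needs that many, although it has only $n+1$ pieces [7, 8]. We show that differentiability changes the answer, because it makes a vertex exponentially expensive. The closest earlier results that we know concern special partitions:

- In the plane, a vertex at which a quadratic spline breaks in two different directions has at least four edges. This follows from the dimension formula in [10, Theorem 9.3].
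- Blind and Blind [3] proved that an $n$-polytope without triangular 2-faces has at least $2^n$ vertices. Combined with Sun's lemma, this gives $2^n$ regions when the regions form the normal fan of an $n$-polytope.
- Floater and Hu [6] study the least degree of a nonpolynomial spline on particular partitions around a vertex. For $C^1$ splines it is $n+1$ on the Alfeld split, and $2n$ on a simplicial cone and its complement.

Our lower bounds need no assumption on how the regions fit together, and they count distinct polynomials. The main tool is the iterated jump of a function along a flag of subspaces. It goes back to Hadwiger's invariants of polytopes, and it is used in the form we need by Akopyan, Bárány and Robins [2] and by Koutschan, Ponomarchuk and Schicho [9]. Our way of changing a flag one member at a time is modelled on gallery arguments for spherical buildings [1], but no result from that theory is required.

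Section 2 proves the bounds $2^n$ and $2^{n+1}$ and extends Sun's lemma to faces of every codimension. Section 3 deduces a representation with $\log_2m$ linear forms per term and shows that fewer do not suffice. Section 4 describes the case of equality for convex regions. Section 5 treats higher degrees, and Section 6 lists what remains open.

## 2 A Lower Bound for a General Quadratic Spline

A polynomial *vanishes to order $s$* on a set if all its derivatives of order less than $s$ vanish there. For two pieces of a quadratic spline, put

$$C_{ij}=\{x: F_i(x)=F_j(x),\ \nabla F_i(x)=\nabla F_j(x)\}.$$

If $i\ne j$, this set is empty or a proper affine subspace. If it is the hyperplane $a^Tx+b=0$, then $F_i-F_j=c(a^Tx+b)^2$ with $c\neq0$, as in [12] and [4, Lemma 2].

The *cells* of a finite family of hyperplanes are the components of its complement. We first recall why the regions are polyhedral (compare [12]).

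**Lemma 1** *For every quadratic spline there is a finite family of hyperplanes on each of whose cells it equals a single piece.*

**Proof:** Near a point where the quadratics (1) take distinct values, $F$ equals one of them by continuity. Such points are dense, so the closed sets $S_j$ cover $\mathbb R^n$. Since $F$ is $C^1$, we have $S_i\cap S_j\subseteq C_{ij}$. Choose a hyperplane containing each nonempty $C_{ij}$ with $i\ne j$. A cell is connected, and the $S_j$ partition it into relatively closed sets. Hence it lies in one of them. □

Up to and including Lemma 3, we use only that $F$ is of class $C^r$ and is a polynomial on each cell of a finite family of hyperplanes. For quadratic splines $r=1$.

A *step function* on an affine subspace $X$ is a real or matrix valued function that is constant on the cells of finitely many hyperplanes of $X$. Values on finitely many hyperplanes are ignored. The indicator $\chi_j$ of $S_j$ is a step function on $\mathbb R^n$.

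Let $H$ be a hyperplane of $X$ with a chosen positive side. The *jump* $\partial_H\varphi$ of a step function $\varphi$ is its limit from the positive side minus its limit from the negative side. It is a step function on $H$, and it is zero for all but finitely many $H$. A step function whose jumps all vanish is constant.

A *flag over* an affine subspace $X$ of codimension $k$ is a chain

$$\mathcal X:\quad X=X_0\subset X_1\subset\dots\subset X_k=\mathbb R^n$$

in which each member is a hyperplane of the next. For a step function $\varphi$ on $\mathbb R^n$, define the step function

$$\Delta_{\mathcal X}\varphi=\partial_{X_0}\partial_{X_1}\cdots\partial_{X_{k-1}}\varphi$$

on $X$. The choices of positive sides affect only its sign.

**Definition 1** *An affine subspace $X$ is a face of $S_j$ if $\Delta_{\mathcal X}\chi_j\ne0$ for some flag $\mathcal X$ over $X$.*

The nonzero jumps of the indicator of a convex polyhedron are, up to sign, the indicators of its facets. Hence, for convex $S_j$, we have $\Delta_{\mathcal X}\chi_j\neq0$ exactly when $\mathcal X$ consists of the affine hulls of a chain of ordinary nonempty faces. In all cases $\mathbb R^n$ is a face, with $k=0$.

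We consider pairs $(j,\mathcal X)$, where $j$ indexes a piece and $\mathcal X$ is a flag over a fixed $X$ of codimension $k$.

- For $0<i<k$, the pairs $(j,\mathcal X)$ and $(j,\mathcal X')$ are *$i$-adjacent* if the flags differ in the member $X_i$ and nowhere else.
- The pairs $(j,\mathcal X)$ and $(j',\mathcal X)$ are *$k$-adjacent* if $j\ne j'$ and $F_j-F_{j'}$ vanishes to order $r+1$ on $X_{k-1}$.

**Definition 2** *A system over $X$ is a nonempty set $\Gamma$ of pairs in which every pair has an $i$-adjacent pair for each $i=1,\dots,k$. The pieces of $\Gamma$ are those that occur in its pairs.*

**Lemma 2** *If $X$ is a face of some region, then the pairs $(j,\mathcal X)$ over $X$ with $\Delta_{\mathcal X}\chi_j\neq0$ form a system.*

**Proof:** Let $\Delta_{\mathcal X}\chi_j\ne0$. First take $0<i<k$. Let $\psi$ be the step function on $X_{i+1}$ obtained from $\chi_j$ by the jumps down to that subspace.

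Choose a point $y\in X_{i-1}$ lying on none of the hyperplanes of $\psi$ except those that contain $X_{i-1}$. Go around a small circle centered at $y$, inside $X_{i+1}$ and orthogonal to $X_{i-1}$. The changes of $\psi$ along the circle add up to zero. Each hyperplane $H$ with $X_{i-1}\subset H\subset X_{i+1}$ is crossed twice, in opposite directions and on opposite sides of $X_{i-1}$. Therefore

$$\sum_H\pm\,\partial_{X_{i-1}}\partial_H\psi=0,$$

with signs independent of $y$. Apply the remaining jumps, down to $X_0$. The term with $H=X_i$ becomes $\pm\Delta_{\mathcal X}\chi_j\ne0$, so another term is nonzero too. It gives an $i$-adjacent pair.

Next take $i=k$. Let $J$ be the set of indices $l$ for which $F_l-F_j$ vanishes to order $r+1$ on $X_{k-1}$. Since $F$ is $C^r$, two pieces that face each other across this hyperplane are both in $J$ or both outside it. Thus $\sum_{l\in J}\chi_l$ has no jump across $X_{k-1}$, and $\sum_{l\in J}\Delta_{\mathcal X}\chi_l=0$. The term $l=j$ is nonzero, so another term gives a $k$-adjacent pair. □

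Whenever we discuss a system over $X$, we place the origin in $X$, so that its flags consist of linear subspaces.

**Lemma 3** *Let $j$ be a piece of a system $\Gamma$ over a subspace $X$ of codimension $k\ge1$. As $\mathcal X$ ranges over the flags with $(j,\mathcal X)\in\Gamma$,*

1. *the subspaces $X_1$ span $\mathbb R^n$;*
2. *the hyperplanes $X_{k-1}$ have intersection $X$.*

**Proof:** Suppose that $a\ne0$ is orthogonal to all these $X_1$. Choose one of the flags and an index $i$ such that $a$ is not orthogonal to $X_i$, with $i$ as small as possible. Then $i\ge2$ and $X_{i-1}=X_i\cap a^\perp$. An $(i-1)$-adjacent pair replaces $X_{i-1}$ by another hyperplane of $X_i$, which is not orthogonal to $a$. This contradicts the choice of $i$.

Suppose that $u\notin X$ lies in all these $X_{k-1}$. Choose one of the flags and an index $i$ with $u\notin X_i$, with $i$ as large as possible. Then $i\le k-2$ and $X_{i+1}=X_i+\mathbb Ru$. An $(i+1)$-adjacent pair replaces $X_{i+1}$ by a subspace that omits $u$, which is again a contradiction. □

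Let $(j,\mathcal X)\in\Gamma$ and $0\le t\le k$. Take all pairs that can be reached from $(j,\mathcal X)$ within $\Gamma$ by $i$-adjacencies with $i>t$, and delete $X_0,\dots,X_{t-1}$ from their flags. The result is a system over $X_t$, which we call the *link* of $(j,\mathcal X)$ at $X_t$. A piece changes only in a $k$-adjacency, and the hyperplane involved contains $X_t$. Consequently,

$$F_l-F_j\ \text{ vanishes to order } r+1 \text{ on } X_t\text{ for every piece } l \text{ of the link.}\tag{3}$$

We now return to quadratic splines. The next lemma uses the symmetry of the Hessians to double the count in each dimension.

**Lemma 4** *For a quadratic spline, a system over a subspace of codimension $k$ has at least $2^k$ pieces.*

**Proof:** We use induction on $k$, the case $k=0$ being trivial. For $k\ge1$, take two $k$-adjacent pairs, with pieces $j$ and $j'$. Then $P_j-P_{j'}\ne0$. By part 1 of Lemma 3, there are pairs $(j,\mathcal X)$ and $(j',\mathcal X')$ in the system and vectors $u\in X_1$, $u'\in X_1'$ with

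$$u^T(P_j-P_{j'})u'\ne0.\tag{4}$$

The links of these pairs at $X_1$ and $X_1'$ have at least $2^{k-1}$ pieces each. If a piece $l$ belonged to both, (3) would give $P_lu=P_ju$ and $P_lu'=P_{j'}u'$. By symmetry,

$$u^TP_ju'=u^TP_lu'=u^TP_{j'}u',$$

contrary to (4). So the two links have no piece in common. □

**Theorem 1** *Let $F$ be a quadratic spline on $\mathbb R^n$ with $m$ pieces, and let $S_j$ be any of its regions.*

1. *Every face of $S_j$ has codimension at most $\log_2m$.*
2. *$S_j$ contains an affine subspace of codimension at most $\log_2m$. In particular, if $S_j$ contains no line, then $m\ge2^n$.*
3. *Every face of $S_j$ equals $C_{ij}$ for some $i$. In particular, $S_j$ has at most $m$ faces.*

**Proof:** Part 1 follows from Lemmas 2 and 4.

For part 2, take a face $X$ of least dimension and a flag over it with $\Delta_{\mathcal X}\chi_j\ne0$. No hyperplane of $X$ is a face, so this step function has no jumps. It is therefore a nonzero constant. But it vanishes on the relatively open set $X\setminus S_j$. Hence $X\subseteq S_j$.

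For part 3, let $X$ be a face of codimension $k$. If $k=0$, then $X=C_{jj}$. Otherwise take a pair $(j,\mathcal X)$ in the system of Lemma 2, and let $\Gamma$ be its link at $X_0=X$. By (3), every piece $i$ of $\Gamma$ satisfies

$$X\subseteq C_{ij}=\ker(P_i-P_j).$$

Choose $i$ so that this kernel has least dimension, and suppose that it contains some $u\notin X$. By part 2 of Lemma 3, there is a pair $(i,\mathcal X')\in\Gamma$ with $X'_{k-1}=a^\perp$ and $a^Tu\ne0$. A $k$-adjacent pair has a piece $i'$ with $P_{i'}=P_i+c\,aa^T$ and $c\ne0$. If $(P_{i'}-P_j)x=0$, multiplication by $u^T$ gives $a^Tx=0$. Thus

$$\ker(P_{i'}-P_j)=\ker(P_i-P_j)\cap a^\perp .$$

This kernel omits $u$, contradicting the choice of $i$. Therefore $C_{ij}=X$. □

Part 3 extends Sun's lemma: for each face of codimension $k$, some piece differs from $F_j$ by a quadratic form of rank exactly $k$ in the equations of that face.

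The bounds are attained. Let $S$ be any convex polyhedron of dimension $n$. The quadratic spline $\operatorname{dist}(x,S)^2$ has $S$ as a region. It has exactly one piece for each nonempty face of $S$, namely the squared distance to the affine hull of that face. When $S$ is an orthant, there are $2^n$ pieces.

We next find the least number of pieces of a bump function.

**Theorem 2** *For $n\ge1$, the least number of pieces of a nonzero quadratic spline on $\mathbb R^n$ with compact support is $2^{n+1}$, counting the zero piece.*

**Proof:** Let $F\ne0$ have $m$ pieces and vanish for $\|x\|\ge R$. Define

$$G(x,t)=t^2F(x/t)\ \text{ for } t>0,\qquad G(x,t)=0\ \text{ for } t\le0.\tag{5}$$

This function is supported in the cone $\|x\|\le Rt$, so it is $C^1$ away from the origin. It is also $C^1$ at the origin, being positively homogeneous of degree two. Thus $G$ is a quadratic spline on $\mathbb R^{n+1}$ with $m$ pieces. The region of a nonzero piece lies in the cone and contains no line. Theorem 1 gives $m\ge2^{n+1}$.

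For the construction, let $x\in\mathbb R^{n+1}$ and $\mu=\min_ix_i$. Put $B(x)=0$ if $\mu\le0$, and otherwise

$$B(x)=\max_{\tau\ge0}\Big\{\tfrac12\tau^2-\sum_{i=1}^{n+1}(\tau-x_i)_+^2\Big\}.$$

The derivative of the bracket in $\tau$ is concave. It is positive on $(0,\mu]$ and negative beyond $2\mu$. So there is a unique maximizer $\tau\in(\mu,2\mu]$, and $B$ is $C^1$ in the open orthant with $\partial B/\partial x_i=2(\tau-x_i)_+$. There we have $0<B\le2\mu^2$ and $0\le\partial B/\partial x_i\le2\mu$, so $B$ is $C^1$ everywhere.

With $I=\{i:x_i<\tau\}$, solving for $\tau$ gives

$$B(x)=\frac{2}{2|I|-1}\Big(\sum_{i\in I}x_i\Big)^2-\sum_{i\in I}x_i^2 .$$

The empty set gives the zero piece, so there are at most $2^{n+1}$ pieces. The restriction of $B$ to the hyperplane $\sum_ix_i=1$ is a nonzero quadratic spline in $n$ variables, supported on a simplex. □

## 3 Representation by Splines in Few Variables

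Theorem 1 leads to a substitute for (2) in which neither the number of terms nor their number of variables depends on $n$. The subtraction procedure in the proof is adapted from the piecewise linear case [9, Theorem III.5].

**Theorem 3** *Every quadratic spline with $m$ pieces can be written as*

$$F(x)=Q(x)+\sum_{l=1}^Nf_l(A_lx+b_l),\qquad N\le\tfrac12m(m-1),\tag{6}$$

*where $Q$ is quadratic, each $A_l$ has at most $\log_2m$ rows, and each $f_l$ is a convex quadratic spline that is positively homogeneous of degree two.*

**Proof:** The Hessian $G''$ of a quadratic spline $G$ is a step function. Call a proper affine subspace $X$ *critical* for $G$ if $\Delta_{\mathcal X}G''\ne0$ for some flag over $X$. A critical subspace is an intersection of hyperplanes from any family as in Lemma 1, so there are finitely many.

Since $F''=\sum_j\chi_jP_j$, each critical subspace of $F$ is a face of some region. By Theorem 1, it has codimension at most $\log_2m$ and equals some $C_{ij}$ with $i\ne j$. It therefore suffices to prove the following claim. Every quadratic spline $G$ is a quadratic plus at most one term $f(Ax+b)$ for each critical subspace $\{x:Ax+b=0\}$, where $A$ has full row rank and $f$ is as in the theorem.

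We use induction on the number of critical subspaces. If there are none, then $G''$ is constant and $G$ is quadratic. Otherwise choose a critical subspace $X=\{x:Ax+b=0\}$ of least dimension. For every flag over $X$, the function $\Delta_{\mathcal X}G''$ has no jumps and so is constant.

Choose $v\in X$ such that every hyperplane of $G$ through $v$ contains $X$. Each region that contains $v$ then contains a neighborhood of $v$ in $X$. The differences of the corresponding pieces vanish to order two on $X$, so they are quadratic forms in $Ax+b$. The equations of the hyperplanes through $v$ are linear forms in $Ax+b$. Hence, if $G_j$ is one of these pieces, then near $v$

$$G(x)=G_j(x)+f(Ax+b),$$

where $f$ is positively homogeneous of degree two and quadratic on polyhedral cones. It is $C^1$ near the origin, and therefore everywhere. Put $K(x)=f(Ax+b)$ on all of $\mathbb R^n$.

Every critical subspace $Y$ of $K$ contains $X$. For a flag $\mathcal Y$ over $Y$, the function $\Delta_{\mathcal Y}K''$ is invariant under positive dilations about $v$, and it agrees with $\Delta_{\mathcal Y}G''$ near $v$. So $Y$ is critical for $G$. For flags over $X$ itself, both iterated jumps are constant, and so they are equal. Thus every critical subspace of $G-K$ is critical for $G$ and differs from $X$. The induction hypothesis applies to $G-K$.

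Finally, add to each $f(y)$ a large multiple of $\|y\|^2$, and compensate in the quadratic term. All pieces of $f$ are then convex. Its derivative along every line is continuous and piecewise nondecreasing, so $f$ is convex, as in [4, Lemma 3]. □

A homogeneous quadratic spline in one variable is a quadratic plus one squared hinge. Theorem 3 therefore shows that (2) is valid whenever $m\le3$.

To see that $\log_2m$ cannot be lowered, consider on $\mathbb R^k$ the function

$$D(x)=\min_{\tau\in\mathbb R}\Big\{\tau^2+\sum_{i=1}^k(x_i-\tau)_+^2\Big\}.$$

It is convex, and it is $C^1$ because the minimizer is unique. The minimizer satisfies $\tau=\sum_i(x_i-\tau)_+$. With $I=\{i:x_i>\tau\}$ we obtain

$$\tau=\tau_I(x):=\frac{1}{|I|+1}\sum_{i\in I}x_i,\qquad D(x)=\sum_{i\in I}x_i^2-\frac1{|I|+1}\Big(\sum_{i\in I}x_i\Big)^2 .$$

The map $y_i=x_i-\tau$ is a piecewise linear bijection, with inverse $x_i=y_i+\sum_l(y_l)_+$. The regions of $D$ correspond to the orthants in $y$. Thus $D$ has $2^k$ pieces, its regions are simplicial cones, and their facets lie in the hyperplanes $x_i=\tau_I(x)$ with $i\notin I$.

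**Theorem 4** *Let $1\le k\le n$. The function $F(x)=\|x\|^2+D(x_1,\dots,x_k)$ is a strongly convex quadratic spline on $\mathbb R^n$ with $2^k$ pieces and convex regions. In no neighborhood of the origin is it a quadratic plus a finite sum of terms $g_l(A_lx+b_l)$ with $\operatorname{rank}A_l<k$, even if the functions $g_l$ are arbitrary.*

**Proof:** Only the last assertion remains to be shown. By restriction we may assume $n=k$. Suppose that $F$, and hence $D$, has such a representation.

Choose a nonzero $u_l\in\ker A_l$ for each term, and append three more nonzero vectors to this list. Rescale all of them to be short and to have positive first nonzero coordinate. The product of the difference operators along these vectors annihilates each $g_l(A_lx+b_l)$ and every quadratic. Writing $u_L=\sum_{l\in L}u_l$ for a subset $L$ of the list, we get

$$\sum_L(-1)^{|L|}D(x+u_L)=0\quad\text{for all } x \text{ near the origin.}\tag{7}$$

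We compute the jump of $\partial^2/\partial x_1^2$ of each term across $x_1=0$. All hyperplanes of $D$ pass through the origin. The only facet in $x_1=0$ separates $I=\emptyset$ from $I=\{1\}$. So the jump for $D$ equals $1$ where $x_2,\dots,x_k<0$, and it is zero on the rest of that hyperplane.

If $L\ne\emptyset$, then $u_L\neq0$ and its first nonzero coordinate is positive. If this is the first coordinate, then $D(x+u_L)$ has no jump across $x_1=0$. Otherwise $x+u_L$ has a positive coordinate for all small $x$, and the jump again vanishes near the origin. Only $L=\emptyset$ contributes, which contradicts (7). □

Theorems 3 and 4 show that splines on $\mathbb R^n$ with at most $m$ pieces need, in the worst case, exactly $\min\{n,\lfloor\log_2m\rfloor\}$ linear forms per term. For $k=2$, Theorem 4 gives a strongly convex spline with four pieces for which (2) fails in every neighborhood of the minimizer.

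## 4 Vertices with Fewest Regions

For a convex spline of the form (2), Chen, Madsen and Zhang [4, Theorem 2] showed that $Q$ can be chosen convex near a nondegenerate point. This is a point where the hinges passing through it have linearly independent normals. For a general spline with convex regions, Theorem 1 suggests a notion of nondegenerate vertex that does not mention hinges: only $2^n$ regions meet there. We classify these vertices.

**Theorem 5** *Let $F$ be a quadratic spline with convex regions. Suppose that the origin is a vertex of one region and belongs to exactly $2^n$ regions. Then there are a piece $F_j$, a nonsingular matrix $A$ and a symmetric positive definite matrix $M$, both $n\times n$, such that near the origin*

$$F(x)=F_j(x)+\max_{z\ge0}\big\{z^TAx-\tfrac12z^TMz\big\}.\tag{8}$$

*Conversely, every function of this form has exactly $2^n$ regions, and they are simplicial cones with vertex at the origin.*

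**Proof:** Subtract the tangent affine function at the origin and extend homogeneously. We may then assume that $F$ has $2^n$ pieces $\frac12x^TP_ix$, whose regions are convex polyhedral cones.

By Lemmas 2 and 4, the origin is a vertex of all these cones. A pointed cone of dimension $n$ has at least $2^n$ faces, with equality only if it is simplicial. By part 3 of Theorem 1, each $S_j$ is therefore simplicial, and $i\mapsto C_{ij}$ is a bijection from the pieces to its faces. In particular, only one region lies across a given facet of $S_j$. Applying the same fact to that region shows that the two share the whole facet. We call them neighbors.

If $x$ generates an extreme ray of $S_i$, call $(x,P_ix)\in\mathbb R^{2n}$ a *generator* of the piece $i$. Put

$$[(x,p),(y,q)]=x^Tq-y^Tp .$$

Two generators of one piece have bracket zero. Moreover, for each generator $(x,p)$, at least $2^{n-1}$ pieces have a generator proportional to it. This follows from (3) and Lemma 4, applied to a link at the line $\mathbb Rx$.

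Fix a piece $j$ with generators $\lambda_1,\dots,\lambda_n$. Let $i$ be its neighbor across the facet that omits $\lambda_l$, and let $\mu_l$ be the remaining generator of $i$. Then $[\lambda_h,\mu_l]=0$ for $h\ne l$. If $\lambda_l=(x,P_jx)$, $\mu_l=(y,P_iy)$ and $P_i-P_j=c\,aa^T$, then

$$[\lambda_l,\mu_l]=c\,(a^Tx)(a^Ty)\ne0.$$

These relations show that the $2n$ vectors $\lambda_l,\mu_l$ are linearly independent.

No piece has generators proportional to both $\lambda_l$ and $\mu_l$, and each of the two occurs in at least half of the pieces. So every piece selects exactly one of them for each $l$. The selections determine its Hessian, and hence all $2^n$ selections occur. This identifies the pieces with the vertices of a cube, and neighbors with adjacent vertices. The pieces that select a given vector form a connected subcube, and neighbors share the rays of their common facet. Hence all factors of proportionality are positive.

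Interchange $\lambda_l$ and $\mu_l$ where necessary, and rescale positively, so that $[\lambda_l,\mu_l]=-1$. All other brackets vanish, because the two vectors involved occur in a common piece. Let $j$ now denote the piece that selects $\lambda_1,\dots,\lambda_n$. Subtract $F_j$, and choose coordinates $y=Ax$ in which $\lambda_l=(-e_l,0)$, where $e_l$ is the $l$th unit vector. Both operations preserve the bracket. The bracket relations then give $\mu_l=(Me_l,e_l)$ with $M$ symmetric. The graph of the gradient is therefore

$$\{(y,z):\ y=Mz-w,\quad z\ge0,\ w\ge0,\ z^Tw=0\}.\tag{9}$$

The region that selects $\mu_l$ for $l\in I$ is generated by $Me_l$ for $l\in I$ and $-e_l$ for $l\notin I$. These vectors have determinant $(-1)^{n-|I|}\det M_{II}$. Neighbors lie on opposite sides of their common facet, so their determinants have opposite signs. Starting from $I=\emptyset$, we find that all principal minors of $M$ are positive.

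Thus $M$ is positive definite, and (9) is the optimality condition for maximizing $z^Ty-\frac12z^TMz$ over $z\ge0$. The optimal value has gradient $z$ and vanishes at $y=0$. This proves (8).

Conversely, for positive definite $M$, the conditions in (9) determine $z$ and $w$ uniquely from $y$. They divide $\mathbb R^n$ into the $2^n$ simplicial cones above, which carry the distinct pieces $\frac12y_I^TM_{II}^{-1}y_I$. □

For $M=I$, formula (8) has the form (2). If $F$ is convex, then $F_j$ is convex, because it agrees with $F$ on an open set. So a convex quadratic term is still available at these vertices. The stationary points of (8) are given by the horizontal LCP

$$P_jx+p_j+A^Tz=0,\qquad w=Mz-Ax,\qquad z\ge0,\ w\ge0,\ z^Tw=0 .$$

For convex $F$ this LCP is monotone in the sense of [4, Section 4]. Indeed, displacements that preserve the linear equations satisfy

$$\delta z^T\delta w=\delta z^TM\,\delta z+\delta x^TP_j\,\delta x\ge0 .$$

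## 5 Degree versus Number of Pieces

Raising the degree reduces the cost of a vertex, but for each fixed degree the cost remains exponential. By a *$C^r$ spline of degree $d$* we mean a $C^r$ function on $\mathbb R^n$ that is a polynomial of degree at most $d$ on each cell of a finite family of hyperplanes. Pieces and regions are defined as before. Polyhedrality must now be assumed, since the $C^1$ function $(1-\|x\|^2)_+^2$ has only two pieces.

**Lemma 5** *For a $C^r$ spline of degree $d>r\ge1$, a system over a subspace of codimension $k$ has at least $2^{\lceil k/(d-r)\rceil}$ pieces.*

**Proof:** Put $\gamma=d-r$ and use induction on $k$. The case $k=0$ is trivial. For $1\le k\le\gamma$, a $k$-adjacency supplies two pieces.

Let $k>\gamma$, and call the system $\Gamma$. For $0\le t<k$, let $s_t$ be the largest integer such that $F_j-F_{j'}$ vanishes to order $s_t$ on $X_t$ whenever $(j,\mathcal X)$ and $(j',\mathcal X)$ are $k$-adjacent in $\Gamma$. These differences are nonzero polynomials of degree at most $d$, and $X_t\subset X_{t+1}$. Therefore

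$$d\ge s_0\ge s_1\ge\dots\ge s_{k-1}\ge r+1 .$$

The numbers $s_0,\dots,s_\gamma$ take at most $\gamma$ values. Hence $s_t=s_{t+1}=:s$ for some $t\le\gamma-1$, and $s\ge2$.

By the definition of $s_t$, there are $k$-adjacent pairs $(j,\mathcal X)$, $(j',\mathcal X)$ and a point $y\in X_t$ at which the symmetric $s$-linear form

$$T=\nabla^s(F_j-F_{j'})(y)$$

is nonzero. Both $j$ and $j'$ are pieces of the link of $(j,\mathcal X)$ at $X_t$. Apply part 1 of Lemma 3 to this link, once for each of them. We obtain pairs $(j,\mathcal Y)$ and $(j',\mathcal Y')$ in $\Gamma$ with $Y_t=Y'_t=X_t$, and vectors $u\in Y_{t+1}$, $u'\in Y'_{t+1}$, such that

$$T(u,u',\cdot,\dots,\cdot)\ne0.\tag{10}$$

Let $l$ be a piece of the link of $(j,\mathcal Y)$ at $Y_{t+1}$. Since $s_{t+1}=s$, the difference $F_l-F_j$ vanishes to order $s$ on $Y_{t+1}$. Differentiating along $u$ gives

$$\nabla^s(F_l-F_j)(y)(u,\cdot,\dots,\cdot)=0 .$$

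Likewise, a piece $l$ of the link of $(j',\mathcal Y')$ at $Y'_{t+1}$ satisfies

$$\nabla^s(F_l-F_{j'})(y)(u',\cdot,\dots,\cdot)=0.$$

A piece common to both links would contradict (10). Each link is a system over a subspace of codimension $k-t-1\ge k-\gamma$. By induction, each has at least $2^{\lceil k/\gamma\rceil-1}$ pieces. □

**Theorem 6** *Let $d>r\ge1$ and $q=\lfloor d/(r+1)\rfloor$. Among $C^r$ splines of degree $d$ on $\mathbb R^n$ that have a region containing no line, the least number $m^*$ of pieces satisfies*

$$2^{\lceil n/(d-r)\rceil}\le m^*\le2^{\lceil n/q\rceil}.\tag{11}$$

*A nonzero $C^r$ spline of degree $d$ with compact support has at least $2^{\lceil(n+1)/(d-r)\rceil}$ pieces, counting the zero piece.*

**Proof:** As in part 2 of Theorem 1, a region contains each of its faces of least dimension. A region without lines therefore has a face of codimension $n$. Lemmas 2 and 5 give the lower bound in (11). For compact support, apply this bound in $\mathbb R^{n+1}$ to (5), with $t^d$ in place of $t^2$. That function is $C^r$ at the origin because $d>r$.

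For the upper bound, divide the coordinates into $\lceil n/q\rceil$ blocks $J$ of size at most $q$, and put

$$F(x)=\sum_J\ \prod_{i\in J}(x_i)_+^{r+1}.$$

Each summand is a two-piece spline of the kind considered in [6, Section 5.6]. The sum is $C^r$, has degree at most $d$, and has one piece for each set of blocks. The region for the set of all blocks is the nonnegative orthant. □

For $r=d-1$, both sides of (11) equal $2^n$. For $r=1$, the exponents differ by a factor of at most two, because $q\ge(d-1)/2$. The assumption $r\ge1$ cannot be dropped, as $\max\{0,x_1,\dots,x_n\}$ shows.

## 6 Concluding Remarks

The representation (2) holds for all quadratic splines with at most three pieces, but not for all with four. In general, each doubling of the number of pieces can require one more linear form per term, and it never requires more. The same doubling argument gives the exact least number of pieces for a region without lines and for compact support.

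Two quantities are not determined here. We do not know whether the bound $m(m-1)/2$ on the number of terms in (6) has the right order. Also, the two sides of (11) differ in general when $r<d-1$. The first open case is that of $C^1$ cubics: what is the exponential growth rate of $m^*$ in $n$?
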